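# How large can the step be? Sharp bounds for estimating all parameters in the fractional Ornstein–Uhlenbeck model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the solution of $dX_t=-\theta X_t\,dt+\sigma\,dB^H_t$ be observed at $n$ instants with step $h_n\to\infty$. The unknown parameter $(\theta,H,\sigma)$ lies in a compact box, with $H\in[H_1,H_2]$. If $1/2\notin(H_1,H_2)$, we prove that estimators consistent in the interior of the box exist if and only if
$$\limsup_{n\to\infty}\frac{\log h_n}{\log n}\le\frac{\max(1,4H_1-2)}{4-4H_1}.$$
Otherwise the step can grow only logarithmically. At each interior point where an explicit effective sample size diverges, we find the exact local asymptotic minimax bounds and attain them with a single estimator. No deterministic sampling scheme with gaps at least $h_n$ improves the rate for $\theta$ or $\sigma$. For $H>3/4$ there is a polynomial range of steps in which all three parameters can be estimated, but not from any fixed set of sample autocovariances.

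## 1. Introduction

Consider the Langevin equation
$$dX_t=-\theta X_t\,dt+\sigma\,dB^H_t,\qquad X_0=0,\tag{1.1}$$
where $B^H$ is a fractional Brownian motion. The parameter $\vartheta=(\theta,H,\sigma)$ is an interior point of a known box
$$\Theta=[\theta_1,\theta_2]\times[H_1,H_2]\times[\sigma_1,\sigma_2]\subset(0,\infty)\times(0,1)\times(0,\infty).$$
It is to be estimated from $X_h,X_{2h},\dots,X_{nh}$.

Haress and Hu [13] estimate $\vartheta$ from three sample moments. Assuming that their moment map is invertible, they obtain the rate $\sqrt n$ for $H<3/4$, $H\ne1/2$. They stress that $h$ may be any fixed number. However, the stationary correlations depend on $\theta$ and $h$ only through $\theta h$, and the plots in their Appendix B show the Jacobian of the moment map degenerating as $\theta$ grows. This raises the question of how large $h$ can be, for their estimators or for any others.

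The related literature falls into three groups.

1. For fixed $h$, moment and minimum distance estimators are studied in [1, 13, 14], and maximum likelihood in [20].
2. For $h\to0$, all parameters are estimated in [4]. Non-diagonal rate matrices, which we also need, were introduced for fractional Gaussian noise in [3].
3. The mathematically closest works concern fractional signals mixed with white noise [10, 12], and in particular mixed fractional models at high frequency [5, 6, 7]. The threshold $H=3/4$ for mixed fractional Brownian motion goes back to [8]. In those models the white noise is postulated. Here it is created by aliasing, and the drift has to be read from the weak correlations that remain.

We know of no earlier sharp bounds for (1.1) with $h\to\infty$. In this work $h=h_n\to\infty$ at an arbitrary speed. There are four cases, each with its own effective sample size $N=N(n,h,\vartheta)$.

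| Case | Hurst index | $N$ |
|---|---|---|
| A | $H<3/4$, $H\neq1/2$ | $n\,h^{4H-4}/\log^2h$ |
| B | $H=1/2$ | $n\,e^{-2\theta h}$ |
| C | $H=3/4$ | $n\,h^{-1}\log h$ |
| D | $H>3/4$ | $n\,h^{-(2-2H)/(2H-1)}/\log^2h$ |

If $N\to\infty$, the best possible error for $\theta$ and $\sigma$ has order $N^{-1/2}$, or $h^{-1}N^{-1/2}$ in Case B. We compute the exact constants, also for $H$. If $N\not\to\infty$, neither $\theta$ nor $\sigma$ can be estimated uniformly consistently near $\vartheta$. This impossibility, and the order of the error for $\theta$ and $\sigma$, persist for every deterministic choice of observation times with gaps at least $h$.

Long memory therefore helps. For example, when $H=0.9$ and $h=n^3$, the drift can be estimated with error of order $n^{-1/8}\log n$, although no function of the statistics of [13] is consistent.

Section 2 collects the tools. Section 3 proves the lower bound for arbitrary schemes. Section 4 constructs the estimators, proves their efficiency and determines the admissible steps. Section 5 treats moment estimators. Two longer computations are postponed to Appendices A and B.

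## 2. Preliminaries

Positive constants $c,C$ depend only on $\Theta$ and $\vartheta$, and $h$ is always large enough. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. Put
$$\alpha=2-2H,\quad \beta=2H-1,\quad c_H=\frac1{\Gamma(2H-1)},\quad a=c_H(\theta h)^{-\alpha},\quad v=\frac{\sigma^2\Gamma(2H+1)}{2\theta^{2H}}.$$
Note that $|c_H|\asymp|H-1/2|$. A prime marks the same quantities at a second parameter $\vartheta'$.

The stationary solution of the Langevin equation is $Y_t=\sigma\theta\int_0^\infty e^{-\theta s}(B^H_t-B^H_{t-s})\,ds$, and $X_t=Y_t-e^{-\theta t}Y_0$. The covariance of $B^H$ gives the known formula (see [11])
$$\mathbb E(Y_0Y_t)=v\varrho_H(\theta t),\qquad \varrho_H(t)=\frac{\mathbb E|t+U|^{2H}-|t|^{2H}}{\Gamma(2H+1)},$$
where $U$ has density $e^{-|x|}/2$. We need a version of the expansion in [9, Theorem 2.3] that is uniform across $H=1/2$.

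**Lemma 2.1.** *For $t\ge1$ and $H\in[H_1,H_2]$,*
$$\varrho_H(t)=e^{-t}+c_Ht^{-\alpha}+c_Ht^{-\alpha-2}\omega(H,t),$$
*where $\omega$, $\partial_H\omega$ and $t\partial_t\omega$ are bounded.*

**Proof.** Set
$$\Psi(H,t)=\mathbb E|1+U/t|^{2H}-1-2H(2H-1)t^{-2}-\Gamma(2H+1)t^{-2H}e^{-t}.$$
Use Taylor's formula on $\{|U|\le t/2\}$ and the exponential decay of the density elsewhere. This shows that $\Psi$ and $t\partial_t\Psi$ are $O(t^{-4})$, uniformly for $H$ in compact subsets of the complex strip $0<\operatorname{Re}H<1$. Both are analytic in $H$ and vanish at $H=1/2$. Cauchy's estimates give the claim for $\omega=t^4\Psi/(2H(2H-1))$. ∎

Write $\rho(s)=\varrho_H(\theta hs)$. For $s\ge1$, uniformly on $\Theta$,
$$\rho(s)=as^{-\alpha}+r(s),\qquad |r|+|\partial_\theta r|+|\partial_Hr|\le C(hs)^{-\alpha-3/2}.\tag{2.1}$$

Call deterministic times $0=t_0<t_1<\dots<t_n$ an *$h$-separated scheme* if all gaps are at least $h$. Put $s_{ij}=|t_i-t_j|/h$, so that $s_{ij}\ge|i-j|$. Let $R=(\rho(s_{ij}))_{1\le i,j\le n}$.

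**Lemma 2.2.** *Uniformly on $\Theta$ and over $h$-separated schemes, $R\ge\frac12\mathrm{Id}$. If $H>1/2$ and $K\ge1$, then*
$$R\ge\tfrac12\mathrm{Id}+a\big((K+s_{ij})^{-\alpha}\big)_{i,j}.\tag{2.2}$$
*The laws of $(X_{t_i})_{1\le i\le n}$ and $(Y_{t_i})_{1\le i\le n}$ are within $Ce^{-\theta_1h}$ in total variation.*

**Proof.** For $H<1/2$ the product $|c_H|\sum_kk^{-\alpha}$ is bounded, and $c_{1/2}=0$. So for $H\le1/2$ the absolute row sums of $R-\mathrm{Id}$ are $O(h^{-\alpha})$.

For $H>1/2$ the same holds for $R-\mathrm{Id}-a((1+s_{ij})^{-\alpha})$. The matrices $(e^{-xs_{ij}})$ are positive semidefinite, and
$$(K+s)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-xs}e^{-Kx}x^{\alpha-1}\,dx.$$
Hence the last matrix in (2.2) is positive semidefinite and decreases with $K$. This proves (2.2).

The same bound applies with $t_0$ included. Thus $(Y_{t_i})_{0\le i\le n}$ is, in law, a Gaussian vector plus independent white noise of variance $v/2$. Condition on that vector and on the noise at $t_0$. Passing from $Y$ to $X$ then shifts the remaining noise by a vector of length at most $C|Y_0|e^{-\theta h}$, which gives the last claim. ∎

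We may therefore replace $X$ by $Y$ in all statements about limit laws or bounded losses, and we do so from now on.

For $\Sigma>0$, put $\|G\|_\Sigma=\|\Sigma^{-1/2}G\Sigma^{-1/2}\|_2$. By Lemma 2.2, $\|G\|_R\le2\|G\|_2$.

**Lemma 2.3.** *Let $p,p'$ be the densities of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ on $\mathbb R^n$.*

*(i) We have $\int\sqrt{pp'}\le\exp(-\frac14\|\Sigma'-\Sigma\|^2_{\Sigma+\Sigma'})$.*

*(ii) If a path from $\Sigma$ to $\Sigma'$ has length $D=\int\|\dot\Sigma_t\|_{\Sigma_t}dt$, then $d_{TV}(p,p')^2\le1-e^{-D^2/8}$.*

*(iii) Let $E_x$ be positive semidefinite Hermitian matrices with unit diagonal, and let $\mu$ be a positive measure. If $\Sigma\ge\frac12\mathrm{Id}$ and $\Sigma\ge\int E_x\,\mu(dx)$, then for real $\ell$,*
$$\Big\|\int\ell(x)E_x\,\mu(dx)\Big\|_\Sigma^2\le2n\int\ell^2\,d\mu.$$

**Proof.** (i) The integral equals $\det(\mathrm{Id}-A^2)^{1/4}$, where $A=(\Sigma+\Sigma')^{-1/2}(\Sigma'-\Sigma)(\Sigma+\Sigma')^{-1/2}$.

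(ii) Let $\lambda_j$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. The same integral equals $\prod_j\cosh(\frac12\log\lambda_j)^{-1/2}$, which is at least $\exp(-\frac1{16}\sum_j\log^2\lambda_j)$. The shortest path has length $(\sum_j\log^2\lambda_j)^{1/2}$ by [2, Theorem 6.1.6]. Now use $d_{TV}^2\le1-(\int\sqrt{pp'})^2$.

(iii) Put $G_j=\int\ell^jE_x\,\mu(dx)$. The block matrix $\begin{pmatrix}\Sigma&G_1\\G_1&G_2\end{pmatrix}$ is positive semidefinite, so $G_1\Sigma^{-1}G_1\le G_2$. Hence $\|G_1\|_\Sigma^2\le\operatorname{tr}(\Sigma^{-1}G_2)\le2\operatorname{tr}G_2$. ∎

We shall use two published results. A *loss* is a bounded continuous function $w\ge0$ that is a nondecreasing function of $|x|$. The letter $\xi$ denotes a standard normal variable.

**Proposition 2.4** (Hájek–Le Cam; [18, Theorem 3.11.5]). *Suppose that $(P_{n,u})_{u\in\mathbb R^3}$ is locally asymptotically normal (LAN) with information $J>0$. That is, under $P_{n,0}$,*
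$$\log\frac{dP_{n,u}}{dP_{n,0}}=u\cdot W_n-\tfrac12u^TJu+o_P(1),\qquad W_n\Rightarrow\mathcal N(0,J).$$
*Suppose that real parameters satisfy $\psi_n(u)-\psi_n(0)\to b\cdot u$, where $b^TJ^{-1}b=1$. Then for all estimators $T_n$ and every loss $w$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|u|\le M}\mathbb E_{n,u}\,w(T_n-\psi_n(u))\ge\mathbb Ew(\xi).$$

**Proposition 2.5** ([16, Section 5]). *If random vectors with components in the second Wiener chaos converge in law to a nondegenerate Gaussian vector, then they converge in total variation.*

## 3. Lower bound for $\theta$ and $\sigma$

The observations detect the power law $as^{-\alpha}$ mainly around one scale. A change in $\theta$ can be cancelled at that scale by a change in $H$ that is smaller by a factor $\log h$.

**Theorem 3.1.** *There are $h_0,\varepsilon_0>0$ with the following property. For $h\ge h_0$ and $0<\varepsilon\le\varepsilon_0$, there is $\vartheta'\in\Theta$ with*
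$$\log(\theta'/\theta)=\varepsilon,\qquad\log(\sigma'/\sigma)\ge H\varepsilon/2,\qquad|H'-H|\le C\varepsilon/\log h,$$
*such that, for every $n$ and every $h$-separated scheme, the two laws of $(X_{t_1},\dots,X_{t_n})$ satisfy*
$$d_{TV}\le\big(1-e^{-C\varepsilon_*^2N}\big)^{1/2}+Ce^{-\theta_1h}.$$
*Here $\varepsilon_*=\min(1,\varepsilon h)$ in Case B, and $\varepsilon_*=\varepsilon$ otherwise.*

**Proof.** Keep $v$ fixed and put $\theta_t=\theta e^{t\varepsilon}$ for $0\le t\le1$. By Lemmas 2.2 and 2.3(ii), it suffices to choose $H_t$ so that the path $R_t$ has length at most $C\varepsilon_*\sqrt N$.

In Case B take $H_t=1/2$. Then $\|\dot R_t\|_2\le C\sqrt n\,\varepsilon\theta_the^{-\theta_th}$. The length is at most $C\sqrt n(e^{-\theta h}-e^{-\theta'h})\le C\varepsilon_*\sqrt N$.

Otherwise let $K=1$ in Case A, and $K=h^{\alpha/(1-\alpha)}$ in Cases C and D. Define $\alpha_t=2-2H_t$ by
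$$(\theta_thK)^{-\alpha_t}=(\theta hK)^{-\alpha}=:A.$$
Then $|\dot\alpha_t|\le C\eta$, where $\eta=\varepsilon/\log h$. Since $v$ is fixed, $\log(\sigma'/\sigma)=H\varepsilon+O(\eta)$.

By (2.1), the remainder $r$ contributes at most $C\varepsilon\sqrt n\,h^{-\alpha-3/2}\le C\varepsilon\sqrt N$ to $\|\dot R_t\|_{R_t}$. The main term of the correlation is $c_{H_t}A(s/K)^{-\alpha_t}$.

In Case A its derivative is bounded by $C\eta As^{-\alpha_t}(1+\log s)$. Since $\alpha>1/2$ and $s_{ij}\ge|i-j|$, the corresponding matrix has squared Hilbert–Schmidt norm at most $Cn\eta^2A^2\le C\varepsilon^2N$.

In Cases C and D we have $A\asymp1/K$. With $y=s/K$, split the main term as
$$c_{H_t}A(1+y)^{-\alpha_t}+c_{H_t}A\big[y^{-\alpha_t}-(1+y)^{-\alpha_t}\big].$$
The first part equals $\int e^{-xy}\mu_t(dx)$, where
$$\mu_t(dx)=c_{H_t}A\,e^{-x}x^{\alpha_t-1}\,dx/\Gamma(\alpha_t).$$
The logarithmic derivative of this density in $t$ is bounded by $C\eta(1+|\log x|)$. By (2.2) and Lemma 2.3(iii), the derivative of the first part, diagonal included, has squared $R_t$-norm at most $Cn\eta^2/K$. The diagonal, which must be removed, has squared norm at most $Cn\eta^2/K^2$.

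The derivative of the second part is bounded by $C\eta Ay^{-\alpha_t}(1+\log(1/y))$ for $y\le1$, and by $C\eta A/y$ for $y\ge1$. Its squared Hilbert–Schmidt norm is therefore at most
$$\frac{Cn\eta^2}{K^2}\Big[K+\sum_{k\le K}(K/k)^{2\alpha_t}\big(1+\log(K/k)\big)^2\Big].$$
The bracket is $O(K)$ in Case D. In Case C it is $O(K\log^3K)$, because $K^{|\alpha_t-\alpha|}$ is bounded. In both cases the total is at most $C\varepsilon^2N$. ∎

**Remark 3.2.** For any estimator $\hat\theta$, the probabilities that $\log\hat\theta$ has error at least $\varepsilon/2$ under $\vartheta$ and under $\vartheta'$ add up to at least $1-d_{TV}$. The same holds for $\log\hat\sigma$ with $H\varepsilon/4$.

If $N$ is bounded along a subsequence, fixing $\varepsilon$ rules out uniform consistency near $\vartheta$. If $N\to\infty$, take $\varepsilon=N^{-1/2}$, or $\varepsilon=h^{-1}N^{-1/2}$ in Case B. No $h$-separated scheme can then achieve a minimax error of smaller order than $\varepsilon$.

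## 4. Estimators of $\theta$, $H$ and $\sigma$ and the central limit theorem

From now on $t_k=kh$, and we use the coordinates $(\log v,\log\theta,H)$. First we discard the parameters at which the sample carries too little information, by setting
$$\Theta_n=\Big\{\vartheta\in\Theta:\ ne^{-2\theta h}+\frac{na^2}{\log^2h}\sum_{k=1}^nk^{-2\alpha}\log^2k\ \ge1\Big\}.$$

Let $p_\vartheta$ be the density of $\mathcal N(0,vR)$. Consider the probability measure on $\Theta_n$ whose density in our coordinates is proportional to $p_\vartheta(X_h,\dots,X_{nh})^{1/2}$. Define $\hat\theta_n,\hat H_n,\hat\sigma_n$ to be medians of $\theta,H,\sigma$ under this measure. If $\Theta_n$ has measure zero, choose them arbitrarily.

This construction does not require knowing which of the four cases holds. The use of the square root of the likelihood is borrowed from [19], and the analysis follows the method of [15].

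In Cases C and D put
$$L=\Big(\frac{(\theta h)^{\alpha}}{2\sin\pi H}\Big)^{1/\beta}.$$
With $\zeta$ the Riemann zeta function and $\psi_1$ the trigamma function, set
$$S_A=\zeta''(2\alpha)-\frac{\zeta'(2\alpha)^2}{\zeta(2\alpha)},\qquad S_D=\frac{\Gamma(\frac1\beta)\Gamma(2-\frac1\beta)}{\beta^3}\Big[\psi_1\big(\tfrac1\beta\big)+\psi_1\big(2-\tfrac1\beta\big)\Big].$$
The optimal variances $s_n^2$ for $H$ and $\tau_n^2$ for $\log\theta$ will be the following.

| Case | $s_n^2$ | $\tau_n^2$ |
|---|---|---|
| A | $\dfrac1{4na^2S_A}$ | $\dfrac{s_n^2\log^2h}{(1-H)^2}$ |
| B | $\dfrac{3\theta^2h^2}{2(\pi^2-6)n}$ | $\dfrac{\pi^2e^{2\theta h}}{(\pi^2-6)\theta^2h^2n}$ |
| C | $\dfrac{3\pi\theta h}{n\log^3h}$ | $\dfrac{112\pi\theta h}{n\log h}$ |
| D | $\dfrac{\pi L}{2nS_D}$ | $\dfrac{s_n^2\log^2h}{(1-H)^2(2H-1)^2}$ |

Next we define local parameters $\vartheta'=\vartheta_n(u)$ for $u=(u_0,u_1,u_2)\in\mathbb R^3$. In every case $\log(v'/v)=u_0/\sqrt n$. In Case B,
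$$\log(\theta'/\theta)=-\frac{u_1}{\theta h\sqrt N},\qquad H'-H=\frac{\theta h\,u_2}{2\sqrt n}.$$
In the other cases,
$$2(H'-H)=\frac{u_2}{\Lambda\sqrt I},\qquad-\alpha\log(\theta'/\theta)+2(H'-H)\big(\log(\theta hL)+\chi\big)=\frac{u_1}{\sqrt I}.\tag{4.1}$$
Here $\Lambda=\log h$ in Case C and $\Lambda=1$ otherwise. The remaining quantities are:

- in Case A, $L=1$, $I=na^2$ and $\chi=\frac12\frac{d}{dH}\log|c_H|$;
- in Cases C and D, $I=n\Lambda/(2\pi L)$ and $\chi=\frac\pi2\cot\pi H$.

In these three cases $N\asymp\Lambda^2I/\log^2h$. Hence, for bounded $u$,
$$|\log(\theta'/\theta)|+|H'-H|\log h=O(N^{-1/2}).\tag{4.2}$$

The next two propositions are proved in Appendices A and B.

**Proposition 4.1.** *If $h\to\infty$ and $N\to\infty$, the family $(p_{\vartheta_n(u)})$ is LAN, uniformly for bounded $u$. Its information is given by $u^TJu=u_0^2/2+Q(u_1,u_2)$, where*
$$Q=\begin{cases}\sum_{k\ge1}k^{-2\alpha}(u_1+u_2\log k)^2&\text{in Case A},\\[2pt]\sum_{k\ge1}(u_1\mathbf 1_{k=1}+u_2/k)^2&\text{in Case B},\\[2pt]\int_0^1(u_1-u_2t)^2\,dt&\text{in Case C},\\[2pt]\int_0^\infty(u_1-u_2\log z)^2(1+z^\beta)^{-2}\,dz&\text{in Case D}.\end{cases}$$

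**Proposition 4.2.** *Under the same assumptions,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\int_{\{|u|>M,\ \vartheta_n(u)\in\Theta_n\}}\Big(\int\sqrt{p_\vartheta\, p_{\vartheta_n(u)}}\Big)\,du=0.$$

**Theorem 4.3.** *Let $\vartheta$ be an interior point of $\Theta$, and assume that $h_n\to\infty$ and $N\to\infty$. Then*
$$\frac{\log(\hat\theta_n/\theta)}{\tau_n}\Rightarrow\xi,\qquad\frac{\hat H_n-H}{s_n}\Rightarrow\xi,\qquad\frac{\log(\hat\sigma_n/\sigma)}{H\tau_n}\Rightarrow\xi.$$
*For all estimators $T_n$ and every loss $w$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\vartheta'=\vartheta_n(u),\,|u|\le M}\mathbb E_{\vartheta'}\,w\Big(\frac{T_n-\log\theta'}{\tau_n}\Big)\ge\mathbb Ew(\xi),\tag{4.3}$$
*with equality for $T_n=\log\hat\theta_n$. The same bound and equality hold for $H$ with scale $s_n$, and for $\log\sigma$ with scale $H\tau_n$.*

**Proof.** We first check that $\log(\theta'/\theta)/\tau_n$ and $(H'-H)/s_n$ converge to linear forms in $u$ that have variance one under $\mathcal N(0,J^{-1})$.

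In Cases A and D the variance of $u_2$ is $1/S_A$ and $1/S_D$, respectively. For the latter, differentiate twice at $s=1$ in
$$\int_0^\infty z^{s-1}(1+z^\beta)^{-2}dz=\beta^{-1}\Gamma(s/\beta)\Gamma(2-s/\beta).$$
By (4.1), $\log(\theta'/\theta)=(u_2+o(1))\log(hL)/(\alpha\sqrt I)$. In Case D, $\log(hL)\sim\beta^{-1}\log h$.

In Case B the variances of $u_1$ and $u_2$ are $\pi^2/(\pi^2-6)$ and $6/(\pi^2-6)$.

In Case C the covariance matrix of $(u_1,u_2)$ is $\begin{pmatrix}4&6\\6&12\end{pmatrix}$ and $I=n\log h/(\pi\theta h)$. Moreover $\log(\theta'/\theta)=(4u_2-2u_1+o(1))/\sqrt I$, and $4u_2-2u_1$ has variance $112$.

These values give the table. In every case $s_n+n^{-1/2}=o(\tau_n)$. The formula for $v$ therefore gives, uniformly for bounded $u$,
$$\log(\sigma'/\sigma)=H\log(\theta'/\theta)+o(\tau_n).$$
The three lower bounds now follow from Propositions 2.4 and 4.1.

For the estimators, put
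$$Z_n(u)=\big(p_{\vartheta_n(u)}/p_\vartheta\big)^{1/2}\mathbf 1_{\{\vartheta_n(u)\in\Theta_n\}},\qquad\tilde Z_n(u)=\exp\big(\tfrac12u\cdot W_n-\tfrac14u^TJu\big).$$
For bounded $u$, the expression defining $\Theta_n$ is at least $cN$ at $\vartheta_n(u)$. To see this, keep the term $k=2$ in Case A, the exponential in Case B, the terms $k\le\min(n,h)$ in Case C, and the terms $k\le L$ in Case D. So the indicator is eventually one, and $Z_n(u)-\tilde Z_n(u)\to0$ in probability.

We have $\mathbb EZ_n(u)^2\le1$, and $\tilde Z_n$ is bounded when $u$ and $W_n$ are bounded. Uniform integrability and Fubini's theorem show that $\int_{|u|\le M}|Z_n-\tilde Z_n|\,du\to0$ in probability. Proposition 4.2 and the tightness of $W_n$ extend this to $\mathbb R^3$.

Since $\int\tilde Z_n\,du\ge c$, the measure defining the estimators, written in the variable $u$, is within $o_P(1)$ in total variation of $\mathcal N(J^{-1}W_n,2J^{-1})$. Each normalized estimation error therefore equals the corresponding linear form at $J^{-1}W_n$, up to $o_P(1)$. This proves the three limit laws.

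By Le Cam's third lemma, the correctly centred errors have the same limits under $\vartheta_n(u_n)$ for every convergent sequence $u_n$. This gives equality in the three bounds. ∎

We can now determine the admissible steps. Let
$$\kappa(H)=\frac{\max(1,4H-2)}{4-4H}.$$

**Theorem 4.4.** *Let $h_n\to\infty$. There is an estimator of $(\theta,H,\sigma)$ that is consistent in probability at every interior point of $\Theta$ if and only if*
$$\limsup_{n\to\infty}\frac{\log h_n}{\log n}\le\kappa(H_1)\qquad\text{when }\tfrac12\notin(H_1,H_2),$$
$$\limsup_{n\to\infty}\frac{h_n}{\log n}\le\frac1{2\theta_2}\qquad\text{when }\tfrac12\in(H_1,H_2).$$
*If the condition fails, neither $\theta$ nor $\sigma$ has such an estimator.*

**Proof.** The function $\kappa$ is continuous and strictly increasing, and $N=nh^{-1/\kappa(H)+o(1)}$ for $H\neq1/2$. So the stated condition gives $N\to\infty$ at every interior point, and Theorem 4.3 applies.

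Suppose the first condition fails. Choose $H\in(H_1,H_2)$ with $H\ne3/4$ and $\kappa(H)$ below the limsup. Along a subsequence, for every $\theta$,
$$\|R-\mathrm{Id}\|_2^2\le Cnh^{-2\alpha}\sum_{k\le n}k^{-2\alpha}\to0.$$
If the second condition fails, take $H=1/2$. Then $\|R-\mathrm{Id}\|_2^2\le Cne^{-2\theta h}\to0$ along a subsequence for all $\theta$ near $\theta_2$.

In either case choose two such interior points with the same $H$ and $v$ and different $\theta$. They also have different $\sigma$. By Lemma 2.3(ii), both laws approach $\mathcal N(0,v\,\mathrm{Id})$ in total variation along the subsequence. No estimator of $\theta$ or $\sigma$ can be consistent at both points. ∎

## 5. Limits of the ergodic estimators

Fix $q\ge2$ and deterministic sets $A_k\subset\{1,\dots,n-k\}$ with $|A_k|/n\to\nu\in(0,1]$. Consider
$$\hat\gamma_k=\frac1{|A_k|}\sum_{i\in A_k}X_{ih}X_{(i+k)h},\qquad 0\le k\le q.$$
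The statistics of [13] correspond to $q=2$ and $\nu=1/2$. Their variant with consecutive products at lag $2h$ has $\nu=1$. Put
$$S_q=\min_x\sum_{k=1}^qk^{-2\alpha}(\log k-x)^2.$$

**Theorem 5.1.** *Let $h_n\to\infty$.*

*(i) In Case A with $N\to\infty$, every estimator based on $(\hat\gamma_0,\dots,\hat\gamma_q)$ satisfies the lower bounds of Theorem 4.3 with $\tau_n^2$ and $s_n^2$ multiplied by $S_A/(\nu S_q)$.*

*(ii) For any $H$, suppose that $nh^{4H-4}\to0$. Then the laws of $(\hat\gamma_0,\dots,\hat\gamma_q)$ at any two parameters with this $H$ and the same $v$ have total variation distance tending to zero.*

**Proof.** Consider parameters $\vartheta'$, possibly depending on $n$, with $v'\to v$ and $\sum_{k=1}^n\rho'(k)^2\to0$. We claim that under $\vartheta'$,
$$\Big(\sqrt{\nu n}\,\big(\hat\gamma_k/v'-\rho'(k)\big)\Big)_{0\le k\le q}\longrightarrow\mathcal N\big(0,\operatorname{diag}(2,1,\dots,1)\big)\tag{5.1}$$
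in total variation.

A linear combination of these coordinates is a centred quadratic form in the standardized sample. Its symmetric matrix $A$ has $\|A\|_{\rm op}=O(n^{-1/2})$, so $\|A(R'-\mathrm{Id})\|_2\to0$. The eigenvalues of $AR'$ therefore tend to zero uniformly, and their squares sum to $\operatorname{tr}A^2+o(1)$. The Lindeberg theorem gives the same Gaussian limit as for independent observations. Proposition 2.5 yields (5.1).

For (i), Appendix A shows that $\sqrt n(v'\rho'(k)-v\rho(k))/v$ converges at $\vartheta'=\vartheta_n(u)$. The limit is $u_0$ for $k=0$, and $\operatorname{sgn}(a)k^{-\alpha}(u_1+u_2\log k)$ for $k\ge1$. By (5.1), the laws of the statistics are LAN with information
$$\nu\Big(u_0^2/2+\sum_{k=1}^qk^{-2\alpha}(u_1+u_2\log k)^2\Big).$$
Proposition 2.4 now applies as in Theorem 4.3.

For (ii), we have $\sqrt n\,\rho(k)\to0$ uniformly in $k\ge1$ at both parameters. So (5.1) holds for both with the same centring. ∎

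**Remark 5.2.** Since $S_2=(\log2)^2/(1+4^\alpha)$, part (i) is explicit for three moments. Even with $\nu=1$, their limiting efficiency is at most about $0.13$ at $H=0.4$ and about $0.001$ at $H=0.7$. These are the two Hurst indices simulated in [13].

For $H>3/4$, take $h=n^b$ with
$$\frac1{4-4H}<b<\frac{2H-1}{2-2H}.$$
All three parameters are then estimable by Theorem 4.3. By part (ii), no function of $\hat\gamma_0,\dots,\hat\gamma_q$ estimates $\theta$ or $\sigma$ consistently, even when $H$ is known.

## Appendix A. Computation of the information

We prove Proposition 4.1. All estimates are uniform for bounded $u$. It suffices to find symmetric matrices $G$, linear in $(u_1,u_2)$, such that $B=R^{-1/2}GR^{-1/2}$ satisfies
$$\|R'-R-G\|_R\to0,\quad\|B\|_{\rm op}\to0,\quad\operatorname{tr}B^2\to2Q,\quad n^{-1/2}\operatorname{tr}B\to0.\tag{A.1}$$

Indeed, the matrix $\Delta=(vR)^{-1/2}(v'R'-vR)(vR)^{-1/2}$ is then within $o(1)$ of $u_0n^{-1/2}\mathrm{Id}+B$ in Hilbert–Schmidt norm. So $\|\Delta\|_{\rm op}\to0$ and $\frac12\operatorname{tr}\Delta^2\to u^TJu$. In terms of the whitened sample $V\sim\mathcal N(0,\mathrm{Id})$, the log likelihood ratio is
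$$\tfrac12(V^T\Delta V-\operatorname{tr}\Delta)-\tfrac14\operatorname{tr}\Delta^2+o_P(1).$$
The first term is linear in $u$ up to $o_P(1)$. It is asymptotically $\mathcal N(0,u^TJu)$ by the Lindeberg theorem.

**Cases A and B.** In Case A, (4.1) and (4.2) give
$$\log\frac{a'k^{-\alpha'}}{ak^{-\alpha}}=\frac{u_1+u_2\log k+o(1)}{\sqrt I},$$
where the $o(1)$ does not depend on $k$. By (2.1), $\sqrt n\,|r'(k)-r(k)|\le C(hk)^{-3/2}\log h$. Since $\alpha>1/2$, dominated convergence shows that $\sqrt n(\rho'-\rho)\to\varphi$ in $\ell^2$, where
$$\varphi(k)=\operatorname{sgn}(a)\,k^{-\alpha}(u_1+u_2\log k).$$

In Case B we have $h=O(\log n)$, $h(\theta'-\theta)\to0$ and $\sqrt n\,a'\to u_2$. Lemma 2.1 gives the same convergence with $\varphi(k)=u_1\mathbf 1_{k=1}+u_2/k$.

Put $\varphi(0)=0$ and $G=n^{-1/2}(\varphi(|i-j|))$. The first limit in (A.1) follows. Let $G_K$ be $G$ with the entries at lags above $K$ deleted. Then $\|G-G_K\|_R\to0$ as $K\to\infty$, uniformly in $n$.

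For fixed $K$ we have $\|G_K\|_{\rm op}=O(n^{-1/2})$ and $\|R^{-1}-\mathrm{Id}\|_2\le2\|R-\mathrm{Id}\|_2=o(\sqrt n)$. Hence $\|R^{-1}G_K-G_K\|_2\to0$. Since $\operatorname{tr}G_K=0$ and $\operatorname{tr}G_K^2\to2\sum_{k\le K}\varphi(k)^2$, the other three limits follow on letting $K\to\infty$.

**Cases C and D.** For an even real function $g$ on $[-\pi,\pi]$, write $\langle g\rangle$ for its mean. Write $T(g)$ for the $n\times n$ Toeplitz matrix of its Fourier coefficients. Let $R=T(f)$.

The polylogarithm expansion [17, (25.12.12)] gives, for $0<\alpha<1$ and $0<|\lambda|\le\pi$,
$$2\sum_{k\ge1}k^{-\alpha}\cos k\lambda=2\Gamma(1-\alpha)\sin(\pi\alpha/2)|\lambda|^{\alpha-1}+O(1).$$
The remainder and its $\alpha$-derivative are bounded locally uniformly in $\alpha$. Together with (2.1), this yields
$$f(\lambda)=1+z^{-\beta}+e(\lambda),\qquad z=L|\lambda|,$$
where $|e|+|\partial_\theta e|\le Ch^{-\alpha}$ and $|\partial_He|\le Ch^{-\alpha}\log h$. Lemma 2.3(iii), applied to the matrices $(e^{i(j-k)\lambda})_{j,k}$, gives
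$$\|T(g)\|_R^2\le2n\langle g^2/f\rangle.\tag{A.2}$$
In particular, for any function $P$,
$$\big\|T\big(I^{-1/2}z^{-\beta}P(z)\big)\big\|_R^2\le\frac C\Lambda\int_0^{\pi L}\frac{P(z)^2}{z^\beta(1+z^\beta)}\,dz.\tag{A.3}$$

*Linearization.* Put $\ell(z)=u_1-u_2\Lambda^{-1}\log z$, $g=I^{-1/2}z^{-\beta}\ell(z)$ and $G=T(g)$. By (4.1) and (4.2),
$$f'-f=z^{-\beta}\big(e^{(\ell(z)+o(1))/\sqrt I}-1\big)+O(h^{-\alpha}N^{-1/2}),$$
with both error terms uniform in $\lambda$. The last term is negligible in (A.2), because $nh^{-2\alpha}/N\to0$. The first term differs from $g$ by a function of the form in (A.3), with
$$|P(z)|\le o(1)\,(1+|\log z|/\Lambda)^2\,e^{o(1)|\log z|/\Lambda}.$$
The right side of (A.3) then tends to zero. In Case D this uses $1/2<\beta<1$. In Case C it uses $\beta=1/2$ and $\log L\sim\Lambda$. This proves the first limit in (A.1).

*Truncation.* Let $g_\eta=g\mathbf 1_{z\ge\eta}$. By (A.3), $\|G-T(g_\eta)\|_R\to0$ as $\eta\to0$, uniformly in $n$. Fix $\eta$. Then $\|g_\eta\|_\infty=O(I^{-1/2})$, which gives the second limit in (A.1).

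Put
$$b=g_\eta/f,\qquad b_0=I^{-1/2}\mathbf 1_{z\ge\eta}\,\frac{\ell(z)}{1+z^\beta}.$$
Then $b=(1+o(1))b_0$ uniformly, and $n\langle b_0^2\rangle=O(1)$. We claim that
$$\|R^{-1}T(g_\eta)-T(b)\|_2\to0.\tag{A.4}$$

Let $D(b)=\sum_k\min(|k|,n)|\hat b(k)|^2$. The total variation of $b_0$ is $O(I^{-1/2})$, so $|\hat b_0(k)|=O(I^{-1/2}/|k|)$. Splitting the sum at $|k|=\varepsilon n$ gives $D(b_0)=O(\varepsilon+1/(\varepsilon I))$ for each fixed $\varepsilon>0$. Also $D(b-b_0)\le n\langle(b-b_0)^2\rangle\to0$. Hence $D(b)\to0$.

For $M>2+\eta^{-\beta}$, put $f_M=\min(f,M)$ and $R_M=T(f_M)$. Then $f_Mb=g_\eta$. Regard the symbols as convolution operators on $\ell^2(\mathbb Z)$, and let $\Pi$ be the projection onto the coordinates $1,\dots,n$. We have
$$T(g_\eta)-R_MT(b)=\Pi f_M(\mathrm{Id}-\Pi)b\,\Pi,\qquad\|(\mathrm{Id}-\Pi)b\,\Pi\|_2^2=D(b).$$
So $\|R_M^{-1}T(g_\eta)-T(b)\|_2\le2M\sqrt{D(b)}\to0$.

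Next, $0\le R_M^{-1}-R^{-1}\le2\,\mathrm{Id}$, and this difference has trace at most $4\operatorname{tr}(R-R_M)$. Therefore
$$\|(R_M^{-1}-R^{-1})T(g_\eta)\|_2^2\le8n\|g_\eta\|_\infty^2\langle f-f_M\rangle\le C_\eta\int_0^\infty(z^{-\beta}+2-M)^+\,dz.$$
Letting $M\to\infty$ proves (A.4).

*The traces.* We have
$$\operatorname{tr}T(b)^2=n\langle b^2\rangle-D(b)=\frac2\Lambda\int_\eta^{\pi L}\frac{\ell(z)^2}{(1+z^\beta)^2}\,dz+o(1).$$
This tends to $2Q$ as $n\to\infty$ and then $\eta\to0$. In Case C, substitute $t=\log z/\Lambda$ to see this. Finally,
$$n^{-1/2}|\operatorname{tr}T(b)|\le C\Lambda^{-1/2}L^{1/2-\beta}(1+\Lambda^{-1}\log L)\to0.$$
With (A.4), these give the last two limits in (A.1). ∎

## Appendix B. Separation of distant parameters

We prove Proposition 4.2. For $\vartheta'=\vartheta_n(u)\in\Theta$, put
$$d=\|vR-v'R'\|_{vR+v'R'},\qquad\gamma=v\rho-v'\rho'.$$
By Lemma 2.3(i), it suffices to bound the integral of $e^{-d^2/4}$. All estimates below are uniform in $\vartheta'\in\Theta$.

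**Step 1: a filter.** For an integer $K\le n/2$, the sequence $Y_{(i+K)h}-Y_{ih}$ has autocovariance $v(2\rho(k)-\rho(k+K)-\rho(k-K))$. Its $\ell^1$ norm is at most $Cw_K$, where
$$w_K=1+\sum_{k=1}^K(hk)^{-\alpha}.$$
This follows from (2.1) and the bound $CK^2k^{-\alpha-2}$ on the second difference of $k^{-\alpha}$ for $k>2K$.

For any matrix $A$ we have $\|AGA^T\|_2\le\|A\Sigma A^T\|_{\rm op}\|G\|_\Sigma$. Taking $A$ to be this filter gives
$$n\sum_{0\le k\le K/2}\big(2\gamma(k)-\gamma(K+k)-\gamma(K-k)\big)^2\le C(w_K+w_K')^2d^2.\tag{B.1}$$

**Step 2: one scale, for $H\ne1/2$.** Put $m(k)=vak^{-\alpha}$. For $1\le K\le h^C$, define
$$\delta_K=\Big|1-\frac{m'(K)}{m(K)}\Big|+|\alpha-\alpha'|+\Big|\log\frac{v'}v\Big|,\qquad x_K=-\alpha\log\frac{\theta'}\theta+2(H'-H)\log(\theta hK).$$
When $\delta_K$ is small, $\log(m'(K)/m(K))=x_K+O(|H'-H|+|v'-v|)$. Since $\Theta$ is compact, it follows for all $\vartheta'$ that
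$$\min(1,|x_K|)\le C\delta_K,\qquad|\theta'-\theta|\le C\delta_K\log h.\tag{B.2}$$
Lemma 2.1 then gives, for every $k\ge1$,
$$|\gamma(k)-m(k)+m'(k)|\le C(hk)^{-2}\big(|m(k)-m'(k)|+|m(k)|\,\delta_K\log h\big).\tag{B.3}$$
For $K/4\le k\le3K/2$ the right side is $o(|m(K)|\delta_K)$.

Let $\Phi_\alpha(x)=2x^{-\alpha}-(1+x)^{-\alpha}-(1-x)^{-\alpha}$. Up to this error, the expression squared in (B.1) equals, for $K/4\le k\le K/2$,
$$\big(m(K)-m'(K)\big)\Phi_{\alpha'}(k/K)+m(K)(\alpha-\alpha')\frac{\Phi_\alpha-\Phi_{\alpha'}}{\alpha-\alpha'}(k/K).$$
The quotient is read as a derivative when $\alpha=\alpha'$.

The two functions appearing here are linearly independent on $[1/4,1/2]$. Indeed, they are analytic on $(0,1)$, and no nontrivial combination is bounded at $0$. By compactness their Gram matrix is uniformly positive definite. So are its Riemann sums for $K\ge K_0$, where $K_0\ge4$ is a constant. Thus, for $K\ge K_0$,
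$$\sqrt{nK}\,|m(K)|\,\delta_K\le C(w_K+w'_K)\,d+C\sqrt{nK}\,|m(K)|\,|v-v'|.\tag{B.4}$$

Take $K=K_0$. The term $k=0$ of (B.1) gives $\sqrt n|v-v'|\le Cd+C\sqrt n|a|\delta_{K_0}$. Since $a\to0$ and $\delta_{K_0}\asymp\delta_1$, combining this with (B.4) yields
$$|u_0|+\sqrt n\,|a|\,\delta_1\le Cd.\tag{B.5}$$

**Step 3: Cases A and D.** We claim that
$$d^2\ge cu_0^2+c\min(I,\,u_1^2+u_2^2).\tag{B.6}$$
In Case A this follows from (B.5), (B.2) and (4.1).

In Case D take $K=\lfloor L\rfloor=o(n)$. Then $m(K)\asymp1/K$ and $w_K\le C$. If $\alpha'\ge\alpha$, then $w_K'\le w_K$. If $\alpha'<\alpha$, then $w_K'\le C(1+Km'(K))\le C(1+\delta_K)$. So (B.4) and (B.5) give $\sqrt I\,\delta_K\le C(1+\delta_K)d$. Together with (B.2) and (4.1), this proves (B.6).

In both cases $(u_1,u_2)$ ranges over a set of area $O(I)$. The integral in Proposition 4.2 is therefore bounded by a Gaussian tail plus $CIe^{-cI}$, as required.

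**Step 4: Case C.** Let $\alpha_*=2-2H_2<1/2$, $K=\lfloor h^{\alpha_*}\rfloor$ and $K_1=\lfloor K^{\alpha_*}\rfloor$. Then $K\le n/2$ and $w_K+w_K'\le4$.

For all $k\ge1$ we have $|m(k)-m'(k)|\le C|a|\delta_1k^{-\alpha_*/2}$. The error in (B.3), used with $\delta_1$, is at most $C|a|\delta_1k^{-2}$. Hence
$$n\sum_{k\le K_1}\Big[\gamma(K+k)^2+\gamma(K-k)^2+\big(\gamma(k)-m(k)+m'(k)\big)^2\Big]\le Cna^2\delta_1^2\le Cd^2.$$
Inequality (B.1) now gives
$$na^2\sum_{k\le K_1}\frac1k\Big(1-\frac{m'(k)}{m(k)}\Big)^2\le Cd^2.\tag{B.7}$$

Put $y=2(H'-H)\log h=u_2/\sqrt I$. If $m'(1)\le0$, the left side of (B.7) is at least $cI$. Otherwise $m'(k)/m(k)=e^{x+yt}$, where $x=\log(m'(1)/m(1))$ and $t=\log k/\log h$.

On the first or last quarter of $[0,\alpha_*^2]$ we have $|x+yt|\ge c(|x|+|y|)$. The weights $1/k$ on that quarter sum to at least $c\log h$. So $d^2\ge cI\min(1,x^2+y^2)$. With (B.2), (B.5) and $u_1/\sqrt I=x_1+O(|y|)$, this proves (B.6) again.

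Now $(u_1,u_2)$ ranges over a set of area $O(I\log h)$. If $N\ge\log h$, this is $O(I^2)$, and we conclude as in Step 3.

Suppose instead that $N<\log h$, so that $n<h$. For $y\le0$, membership in $\Theta_n$ implies $1\le o(1)+CNe^{2y}$. Hence $y\ge-\log N$ for large $n$. For each fixed $u_2$, the variable $u_1$ ranges over an interval of length $O(\sqrt I)$. For any constant $y_0$, the part of $\Theta_n$ with $y\le y_0$ thus has area $O(I\log I)$ in $(u_1,u_2)$, and (B.6) handles it.

For $y\ge0$ we have $m'(k)/m(k)\ge ce^y$. If $y_0$ is large, (B.7) therefore gives $d^2\ge cIy^2=cu_2^2$ for $y\ge y_0$. With (B.5), this remaining part contributes at most $C\sqrt I\,e^{-cI}$.

**Step 5: Case B.** Put $D=e^{-\theta'h}-e^{-\theta h}$ and $E=|v-v'|+|D|+|a'|$. By Lemma 2.1, $\gamma(0)=v-v'$ and
$$\gamma(k)=-vD\,\mathbf 1_{k=1}-v'a'k^{-\alpha'}+o(E),\qquad1\le k\le6.$$
Use (B.1) with $K=4$. Up to $o(E)$, the terms $k=2,1,0$ successively control $a'$, $D$ and $v-v'$. Thus
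$$d^2\ge c\,(u_0^2+nD^2+na'^2).$$

Recall that $h=O(\log n)$. If $|H'-1/2|\le1/\log h$, then $na'^2\asymp u_2^2$. Otherwise $na'^2\ge cnh^{-5}\ge\sqrt n$. Since $|u_2|\le C\sqrt n$, the integrals in $u_0$ and $u_2$ are bounded and have asymptotically negligible tails.

For $\theta'\le\theta+1/h$ we have $nD^2\ge cu_1^2$, which gives a Gaussian tail in $u_1$. For $\theta'>\theta+1/h$ we have $nD^2\ge cN$, and there are two possibilities.

- If $ne^{-2\theta'h}\ge1/2$, then $|u_1|\le C\sqrt N\log N$. This region contributes at most $C\sqrt N(\log N)e^{-cN}$.
- Otherwise $na'^2\ge c\log^2h$. For $\alpha'\ge3/4$ this follows from the definition of $\Theta_n$, and for $\alpha'<3/4$ from $na'^2\ge cnh^{-2}$. Since $|u_1|\le Ch\sqrt N$, this region contributes at most $Ch\sqrt N\,e^{-cN-c\log^2h}$.

Both contributions tend to zero, which completes the proof. ∎
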